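\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Learned centers accelerate a primal-dual method:\\
the exact local exponent on Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barlaud, Chambolle and Caillau observed that their primal-dual classifier converges faster when the class centers are learned along with the weights. We prove such a speed-up for the Lagrangian $\ell_1$ formulation and find its exact order. The data are $m$ samples of a Gaussian mixture with $k$ classes of comparable sizes and bounded separation. The number of features is a fixed multiple of $m$, larger than $m$, the $\ell_1$ penalty is a small constant, and the weight of the penalty on the centers is of order $m$. With fixed centers, each digit of accuracy asymptotically costs $\Theta(m^2)$ iterations. With learned centers it costs $\Theta(m^{1+1/k})$. Both estimates hold in probability, for fixed $k$, suitably scaled constant steps and any prescribed starting point. They follow from a general theorem on separable piecewise linear problems with a Gaussian matrix and a few strongly convex variables: under a regularity condition on the solution, the exponent is $1+1/\ell$, where $\ell$ is an explicit rank. The results concern the linear phase of the method. We do not bound the time needed to identify the active sets.
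\end{abstract}

\section*{Introduction}
We are interested in the speed of the primal-dual method of \cite{CP} when it is used for classification with embedded feature selection. In \cite{BCC}, the label matrix $Y$ is replaced in a robust regression by $Y\mu$, where the $k\times k$ matrix of centers $\mu$ is an unknown with a quadratic penalty. Faster convergence is presented there as one of the two benefits of this model, on numerical evidence. The accompanying analysis gives the usual ergodic rate $O(1/N)$ and uses the strong convexity in $\mu$ only to lengthen one step. Why a handful of strongly convex variables should speed up thousands of others is left open.

The general theory does not answer this question. Partial acceleration \cite{VP} modifies the steps and gives mixed sublinear rates. On nondegenerate piecewise linear problems the method identifies the active sets and then converges linearly \cite{LFP}. The cost of a digit is bounded by the square of a condition number, and this is tight in the worst case \cite{LY}. Restarts remove the square \cite{AHLL}; see \cite{Xi} for random linear programs. The closest work is that of Wang and Chizat \cite{WC} on smooth games. They show that curvature in a few variables generically makes the gradient flow converge locally. They also expand the rate as the curvature tends to zero in fixed dimension, and bound the leading coefficient when the singular vectors of the coupling matrix are uniformly distributed.

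Here we determine the rate, up to constant factors, when the curvature and the steps are of order one and the dimension grows. For Gaussian mixtures with proportional dimensions and a small $\ell_1$ penalty, learning the centers lowers the asymptotic cost of a digit from $m^2$ to $m^{1+1/k}$ iterations. Two difficulties have to be overcome. First, the damping of a mode is comparable to the spacing between frequencies, so a perturbation expansion is not available. Second, the matrix that governs the rate is a submatrix chosen by the optimization problem itself, and it is not Gaussian. This selection affects the answer: it cancels one of the $k$ directions through which the centers dissipate energy.

Section~\ref{s:model} sets up the model and Section~\ref{s:scheme} describes the scheme and its local rate. Section~\ref{s:main} states the results, first for classification and then for other criteria. Section~\ref{s:disc} explains the exponent and the limits of the analysis. The proofs are in the Appendix.

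\section{Augmented variable modeling}\label{s:model}
Let $X$ be an $m\times d$ data matrix and $Y\in\{0,1\}^{m\times k}$ the matrix of class indicators. We compare the Lagrangian problem of \cite{BCC},
\begin{equation}\label{learned}
\min_{W,\mu}\ \|Y\mu-XW\|_1+\lambda\|W\|_1+\frac\rho2\|I_k-\mu\|_F^2,
\end{equation}
with its counterpart for fixed centers,
\begin{equation}\label{fixed}
\min_{W}\ \|Y-XW\|_1+\lambda\|W\|_1 .
\end{equation}
We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Throughout,
\begin{equation}\label{data}
X=\bar X+\Xi,\qquad \Xi_{ij}\ \text{independent }N(0,1/m),
\end{equation}
and all other data are deterministic. A Gaussian mixture corresponds to $\bar X=Y\Theta$, where the rows of $\Theta$ are the class means. For classes of size proportional to $m$, a bound on $\|\bar X\|$ means that these rows measure a bounded number of noise standard deviations. Since the loss is a sum over $m$ samples, we take $\rho$ proportional to $m$.

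Both problems split into $k$ problems, one for each column. Each of these has the form
\begin{equation}\label{general}
\min_{w\in\R^d,\ u\in\R^r}\ f(w)+h(Fu-Xw)+\tfrac12|u|^2,
\end{equation}
where $f=\sum_jf_j$ and $h=\sum_ih_i$ are separable, and the $f_j,h_i:\R\to\R\cup\{+\infty\}$ are convex polyhedral functions. For column $j$ of \eqref{learned},
\begin{equation}\label{dict}
f=\lambda\|\cdot\|_1,\quad h=\|b+\cdot\|_1,\quad b=Ye_j,\quad F=Y/\sqrt\rho,\quad u=\sqrt\rho\,(\mu e_j-e_j).
\end{equation}
For \eqref{fixed} we take $r=0$.

\section{Primal-dual scheme, Lagrangian formulation}\label{s:scheme}
\subsection{The iteration}
Algorithm~\ref{alg} is the scheme of \cite{BCC} applied to \eqref{learned}. The scheme for \eqref{fixed} is obtained by keeping $\mu=I_k$.

\begin{algorithm}[H]
\caption{Primal-dual iteration with learned centers.}\label{alg}
\begin{algorithmic}[1]
\FOR{$N=0,1,\dots$}
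\STATE $W^{N+1}:=\prox_{\tau\lambda\|\cdot\|_1}(W^N+\tau X^TZ^N)$
\STATE $\mu^{N+1}:=(\mu^N+\rho\tau_\mu I_k-\tau_\mu Y^TZ^N)/(1+\rho\tau_\mu)$
\STATE $Z^{N+1}:=\mathrm{proj}_{[-1,1]^{m\times k}}\big(Z^N+\sigma Y(2\mu^{N+1}-\mu^N)-\sigma X(2W^{N+1}-W^N)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\tau'=\rho\tau_\mu$, each column follows the iteration for \eqref{general},
\begin{equation}\label{iter}
\begin{gathered}
w^+=\prox_{\tau f}(w+\tau X^Tz),\qquad u^+=(u-\tau'F^Tz)/(1+\tau'),\\
z^+=\prox_{\sigma h^*}\big(z+\sigma F(2u^+-u)-\sigma X(2w^+-w)\big).
\end{gathered}
\end{equation}
For $0<\kappa<1$ we call the steps \emph{$\kappa$-admissible} if
\begin{equation}\label{steps}
\tau,\tau',\sigma\in[\kappa,1/\kappa],\qquad \sigma(\tau\|X\|^2+\tau'\|F\|^2)\le1-\kappa .
\end{equation}
The iterates then converge to a saddle point whenever one exists \cite[Theorem 1]{CP}, as one sees by rescaling $u$. We denote by $N(\delta)$ the number of iterations after which they stay within distance $\delta$ of their limit.

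\subsection{Active sets and local rate}
A saddle point $(w,u,z)$ is characterized by
\[
(X^Tz)_j\in\partial f_j(w_j),\qquad (Fu-Xw)_i\in\partial h_i^*(z_i),\qquad u=-F^Tz .
\]
The graphs of $\partial f_j$ and $\partial h_i^*$ are staircases. Suppose that no inclusion holds at a corner. The list of the segments involved is the \emph{pattern} of the saddle point. Let $S$ and $I$ be the sets of indices $j$ and $i$ whose segment is horizontal, and set
\[
A=X_{I,S},\qquad B=F_{I,\cdot},\qquad J=\begin{pmatrix}0&A^T\\A&BB^T\end{pmatrix}.
\]
In the $\ell_1$ case, $S$ is the set of selected features and $I=\{i:|z_i|<1\}$. The saddle point is \emph{nondegenerate} if it avoids the corners and $J$ is invertible. It then solves
\begin{equation}\label{kkt}
Aw_S+BB^Tz_I=a,\qquad A^Tz_I=a',
\end{equation}
where, for a given pattern, $a$ and $a'$ are affine functions of the entries of $X$ outside the block $A$. Nearby saddle points have the same pattern and solve the same system. Since the saddle points form a convex set, a nondegenerate one is unique.

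Near such a point the proximal maps in \eqref{iter} are translations on $S$ and $I$, and are constant on the other coordinates. So after finitely many iterations the inactive coordinates are exact and remain so. From then on, the error $\psi=(v,y,x)$ in $(w_S,u,z_I)$ satisfies
\begin{equation}\label{lin}
M(\psi-\psi^+)=Q\psi^+,\quad
M=\begin{pmatrix}1/\tau&0&A^T\\0&1/\tau'&-B^T\\A&-B&1/\sigma\end{pmatrix},\quad
Q=\begin{pmatrix}0&0&-A^T\\0&1&B^T\\A&-B&0\end{pmatrix}.
\end{equation}
This is the proximal point form of \cite{HY}. By \eqref{steps}, $M$ is positive definite, and $\|M\|$, $\|M^{-1}\|$ are bounded in terms of $\kappa$. Write $\psi^+=T\psi$ and $\|\psi\|_M^2=\langle M\psi,\psi\rangle$. With $\spr$ the spectral radius, we measure the local speed by
\[
N_\infty=\frac{-1}{\log\spr T},\qquad N_{1/2}=\min\{N:\|T^N\|_M\le\tfrac12\}.
\]
One has $N_\infty\log2\le N_{1/2}$. We will bound $N_\infty$ from below and $N_{1/2}$ from above.

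\section{Complexity and scalability}\label{s:main}
\subsection{Learned and fixed centers}
\begin{theorem}\label{t:class}
Fix $k\ge2$ and $0<\alpha\le1/2$. Assume \eqref{data} with $\bar X=Y\Theta$ and $\|\bar X\|\le1/\alpha$. Assume that each class has at least $\alpha m$ samples, that $(1+\alpha)m\le d\le m/\alpha$, and that $\rho/m$, $\tau$, $m\tau_\mu$, $\sigma$ are deterministic numbers in $[\alpha,1/\alpha]$.

There is $\lambda_0(k,\alpha)>0$ with the following property. For $0<\lambda\le\lambda_0$ and $\varepsilon>0$ there is $C=C(k,\alpha,\lambda,\varepsilon)$ such that, for $m\ge C$ and any deterministic starting point, the statement below holds with probability at least $1-\varepsilon$.

If $\sigma(\tau\|X\|^2+\tau_\mu\|Y\|^2)\le1-\alpha$, then
\begin{align*}
C^{-1}m^{1+1/k}&\le\lim_{\delta\to0}\frac{N(\delta)}{\log(1/\delta)}\le C\,m^{1+1/k}&&\text{with learned centers,}\\
C^{-1}m^{2}&\le\lim_{\delta\to0}\frac{N(\delta)}{\log(1/\delta)}\le C\,m^{2}&&\text{with fixed centers.}
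\end{align*}
Moreover, once Algorithm~\ref{alg} has identified the active sets, every $\lceil Cm^{1+1/k}\rceil$ iterations divide the $M$-norm of the error of each column by at least two.
\end{theorem}

The restrictions $\lambda\le\lambda_0$ and $d\ge(1+\alpha)m$ serve only to ensure that a positive fraction of each class is fitted exactly. Without them, the conclusion for either problem holds on the event that it has a saddle point in which, for every column $j$, $We_j\ne0$ and each class contains at least $\alpha m$ indices $i$ with $|Z_{ij}|<1$.

\subsection{Extension to other criteria}
Consider a nondegenerate saddle point of \eqref{general} with $w_S\ne0$ and $z_I\ne0$. Put $\hat w=w_S/|w_S|$ and
\[
\U_0=\ran(B,A\hat w),\qquad \ell=\dim\U_0,\qquad \U=\U_0+\R z_I+\ran\bar X_{I,S}.
\]
We call $\ell$ the \emph{rank} of the saddle point. We say that the point is \emph{$\kappa$-regular} if $\|X\|,\|F\|\le1/\kappa$ and
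\begin{itemize}
\item[(R1)] $|S|\ge\kappa m$;
\item[(R2)] $|A\hat w|\ge\kappa$, and the nonzero singular values of $(B,A\hat w)$ are at least $\kappa$;
\item[(R3)] $|A^Tx|\ge\kappa|x|$ for all $x\in\U$.
\end{itemize}
Conditions (R2) and (R3) involve only a bounded number of directions. No lower bound on the smallest singular value of $A$ is assumed.

\begin{theorem}\label{t:gen}
For $\kappa,\varepsilon>0$ there is $C=C(\kappa,\varepsilon)$ with the following property. Consider any problem \eqref{general} with data \eqref{data}, where $m\ge C$, $r\le1/\kappa$ and $\operatorname{rank}\bar X\le1/\kappa$. Outside an event of probability at most $\varepsilon$, if the problem has a $\kappa$-regular saddle point of rank $\ell$, then for all $\kappa$-admissible steps
\[
C^{-1}m^{1+1/\ell}\le N_\infty\log 2\le N_{1/2}\le C\,m^{1+1/\ell}.
\]
If the steps and the starting point are deterministic, then in the same circumstances $N(\delta)/\log(1/\delta)\to N_\infty$ almost surely as $\delta\to0$.
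\end{theorem}

We now verify regularity for $f=\lambda\|\cdot\|_1$ and $h=\|b+\cdot\|_1$. Let $F_+=F$ if $b\in\ran F$, and $F_+=(F,b/\sqrt m)$ otherwise.

\begin{proposition}\label{p:reg}
Let $0<\alpha\le1/2$. Assume that $d/m$, $r$, $\operatorname{rank}\bar X$, $\|\bar X\|$ and the moduli of the entries of $b$ and $\sqrt mF$ are at most $1/\alpha$. Assume also that $|b|\ge\alpha\sqrt m$ and $F_+^TF_+\succeq\alpha^2$. Call a saddle point \emph{fitting} if $w\ne0$ and $|y_I|\ge\alpha|y|$ for all $y\in\ran F_+$, where $I=\{i:|z_i|<1\}$. The following hold with probability tending to one as $m\to\infty$, uniformly in the data.
\begin{itemize}
\item[(a)] For fixed $\lambda>0$, every fitting saddle point is $\kappa$-regular with $\kappa=\kappa(\alpha,\lambda)$, and its rank is the number of columns of $F_+$.
\item[(b)] If $d\ge(1+\alpha)m$ and $\lambda\le\lambda_0(\alpha)$, every saddle point is fitting.
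\end{itemize}
\end{proposition}

Theorem~\ref{t:class} and the comment after it follow by applying these two results to each of the $k$ columns, with a smaller $\alpha$. In \eqref{dict} we have $b\in\ran F$, so $\ell=k$ for learned centers, whereas $\ell=1$ for fixed centers.

The same results apply to regression. Under the assumptions of Proposition~\ref{p:reg}(b), with $b\notin\ran F$, adding $r$ ridge-penalized covariates to an $\ell_1$-penalized $\ell_1$ regression gives the exponent $1+1/(r+1)$. In particular, a single penalized intercept brings $m^2$ down to $m^{3/2}$.

\section{Discussion}\label{s:disc}
The following heuristic count explains the exponent. A singular triple $(s,v,x)$ of $A$ gives an oscillating mode. It loses energy at a rate of order $s^2$ through the implicit step, and at a rate of order $|B^Tx|^2$ through the strongly convex variables. About $m\sqrt\gamma$ modes have $s^2\le\gamma$. The coordinates of $x$ in $\U_0$ are typically of size $m^{-1/2}$, except that $\langle x,A\hat w\rangle=s\langle v,\hat w\rangle$ is automatically small. So about
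\[
m\sqrt\gamma\,(m\gamma)^{(\ell-1)/2}=\big(\gamma\,m^{1+1/\ell}\big)^{\ell/2}
\]
modes decay at a rate below $\gamma$. This parallels the statistics of resonance widths in chaotic scattering \cite{FS}, although we use no result from that theory.

The gain does not come from better conditioning. By Lemma~\ref{l:sing} below, the smallest singular value of $A$ is $O(1/m)$ in probability in both models. The same is then true of $Q$, so an estimate by the squared condition number, as in \cite{LY}, cannot go below $m^2$.

Our analysis has several limits. It does not bound the identification time, and its constants depend on $k$. It covers neither the Huber loss nor the constraint $\|W\|_1\le\eta$ used in the experiments of \cite{BCC}; that constraint couples the columns. As in \cite{BCC}, the two schemes being compared solve different problems. Finally, we study the unmodified iteration and do not claim that it beats restarted methods, whose local cost is linear in the dimension on the random linear programs of \cite{Xi}.

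\section{Conclusion}
At regular solutions of Gaussian piecewise linear problems, a bounded number of strongly convex variables can accelerate the linear phase of the primal-dual method by a power of the dimension. The exponent is $1+1/\ell$. For the $\ell_1$ classifier with $k$ learned centers, in the regime of Theorem~\ref{t:class}, the resulting speed-up is of order $m^{1-1/k}$.

\appendix
\section{Convergence analysis}\label{a:det}
In Appendices~\ref{a:det}--\ref{a:proof}, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\kappa$, and $\gamma>0$ is small enough in terms of $\kappa$. Singular values are listed increasingly, $s_1\le s_2\le\cdots$; their number is the smaller dimension of the matrix. Orthogonal projections are denoted by $P$, with $P_0=P_{\U_0}$. Real spaces are complexified when needed. We write $H(A)$ for the symmetric operator $(v,x)\mapsto(A^Tx,Av)$.

This appendix is deterministic. The saddle point is $\kappa$-regular and the steps are $\kappa$-admissible.

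\subsection{Slow convergence and dark pairs}
A complex unit vector $(v,x)$ is a \emph{$\gamma$-dark pair} of frequency $\omega\in\R$ if, for some $\varphi\in\U_0$,
\begin{equation}\label{dark}
|\omega|,\ |P_0x|,\ |\varphi|\le\sqrt\gamma,\qquad |A^Tx-\omega v|\le\gamma,\qquad |Av-\omega x-\varphi|\le\gamma .
\end{equation}
This notion does not involve the steps. A pair with norm of order one that satisfies \eqref{dark} up to constant factors is $C\gamma$-dark after normalization.

\begin{lemma}\label{l:slow}
If $N\ge C$ and $\|T^N\|_M>1/2$, there is a $(C/N)$-dark pair.
\end{lemma}
\begin{proof}
By \eqref{lin}, with $\psi^+=T\psi=(v,y,x)$,
\begin{equation}\label{energy}
\|\psi\|_M^2=\|\psi^+\|_M^2+\|\psi-\psi^+\|_M^2+2|y|^2 .
\end{equation}
In particular $T$ is nonexpansive. We first use a discrete form of the Gearhart--Pr\"uss argument, as in \cite{Wei}. Let $\gamma_0$ be the minimum of $\|(T-\zeta)\psi\|_M$ over $|\zeta|=\|\psi\|_M=1$. Set $\chi_i=\sin(\pi i/N)$ for $0\le i\le N$. For $\|\psi\|_M=1$, let $\psi_i=\chi_iT^i\psi$ in this range and $\psi_i=0$ otherwise. Plancherel's identity gives
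\[
\gamma_0^2\|T^N\psi\|_M^2\sum\chi_i^2\le\gamma_0^2\sum\|\psi_i\|_M^2\le\sum\|\psi_{i+1}-T\psi_i\|_M^2\le\sum(\chi_{i+1}-\chi_i)^2\le\frac{\pi^2}{N^2}\sum\chi_i^2 .
\]
Hence $\gamma_0\le\gamma:=2\pi/N$.

Take $\zeta,\psi$ attaining $\gamma_0$. By \eqref{energy}, $y$ and $1-\zeta$ are $O(\sqrt\gamma)$. With $\nu=-\operatorname{Im}\zeta=O(\sqrt\gamma)$, we get $\psi-\psi^+=\ii\nu\psi^++O(\gamma)$, and so
\[
Q\psi^+=\ii\nu M\psi^++O(\gamma).
\]
Thus $A^Tx$, $B^Tx$ and $Av$ are $O(\sqrt\gamma)$. It follows that $M\psi^+=(v/\tau,0,x/\sigma)+O(\sqrt\gamma)$, whence
\[
A^Tx=-\ii\nu v/\tau+O(\gamma),\qquad Av=\ii\nu x/\sigma+By+O(\gamma).
\]
Both $B^Tx$ and $\langle x,A\hat w\rangle$ are $O(\sqrt\gamma)$, so $P_0x=O(\sqrt\gamma)$ by (R2). The pair $(-\ii v/\sqrt\tau,x/\sqrt\sigma)$ is as required, with frequency $\nu/\sqrt{\sigma\tau}$.
\end{proof}

\subsection{From dark pairs to eigenvalues}
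The matrix $T$ is not normal, so an approximate eigenvector need not indicate an eigenvalue. The next lemma uses the low rank of the dissipation to produce one. The function $\Delta$ in its proof is the time delay of scattering theory.

\begin{lemma}\label{l:delay}
Let $L=\Omega+EE^*$, where $\Omega$ is skew-Hermitian and $E$ has $r\ge1$ columns. Suppose that $(L-\ii\nu)\psi=E\varphi+e$ with $\nu\in\R$, $|\psi|=1$, $|\varphi|\le\sqrt\gamma$ and $|e|\le\gamma$. Let $n_0\ge0$ and $\Gamma=100(n_0+r)\gamma$. If $\Omega$ has at most $n_0$ eigenvalues within distance $\Gamma$ of $\ii\nu$, then $L$ has an eigenvalue within distance $\Gamma$ of $\ii\nu$.
\end{lemma}
\begin{proof}
We may take $\nu=0$. Suppose that all eigenvalues $\xi$ of $L$ satisfy $|\xi|>\Gamma$. They have $\re\xi\ge0$. For $|t|\le\Gamma$ we therefore have
\[
\Delta(t):=\re\tr(L-\ii t)^{-1}=\sum_\xi\frac{\re\xi}{|\xi-\ii t|^2}\ge\frac{\Delta(0)}4 .
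\]
For $\eta>0$,
\[
\det(L+\eta-\ii t)=\det(\Omega+\eta-\ii t)\,\det\big(1+E^*(\Omega+\eta-\ii t)^{-1}E\big).
\]
The last matrix has its $r$ eigenvalues in the open right half-plane. Its determinant thus has a continuous argument with values in $(-r\pi/2,r\pi/2)$. Comparing the changes of argument over $[-\Gamma,\Gamma]$ and letting $\eta\to0$ gives $\int_{-\Gamma}^\Gamma\Delta\le\pi(n_0+r)$. Hence $\gamma\Delta(0)\le2\pi/100<1/15$.

The Hermitian part of $L^{-1}$ is $L^{-1}EE^*L^{-*}$. It is positive semidefinite, with trace $\|L^{-1}E\|_F^2=\Delta(0)$. In a Schur basis, the strictly triangular part of $L^{-1}$ therefore has Frobenius norm at most $\sqrt2\Delta(0)$. So $\|L^{-1}\|\le1/\Gamma+\sqrt2\Delta(0)$, and we reach the contradiction
\[
1=|L^{-1}(E\varphi+e)|\le\sqrt{\gamma\Delta(0)}+\gamma/\Gamma+\sqrt2\gamma\Delta(0)<1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:eig}
For each $n_0$ there is $K=K(\kappa,n_0)$ with the following property. Suppose that there is a $\gamma$-dark pair of frequency $\omega$, with $\gamma\le1/K$, and that $H(A)$ has at most $n_0$ eigenvalues within distance $K\gamma$ of $\omega$. Then $\spr T\ge1-K\gamma$.
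\end{lemma}
\begin{proof}
By (R2), $\varphi=By+tA\hat w$ with $y,t=O(\sqrt\gamma)$. After replacing $v$ by $v-t\hat w$, we have $A^Tx=\omega v+O(\gamma)$ and $Av=\omega x+By+O(\gamma)$. Put $\psi=(\ii\sqrt\tau v,\ii\sqrt\tau y,\sqrt\sigma x)$ and $\nu=\sqrt{\sigma\tau}\,\omega$. Substitution in \eqref{lin} gives
\[
(Q-\ii\nu M)\psi=(0,O(\sqrt\gamma),0)+O(\gamma).
\]
Write $L=M^{-1/2}QM^{-1/2}=\Omega+EE^*$, where $E$ is the middle block column of $M^{-1/2}$, or a zero column if $r=0$. After normalization, $M^{1/2}\psi$ satisfies the first hypothesis of Lemma~\ref{l:delay}, with $C\gamma$ in place of $\gamma$.

To count the eigenvalues of $\Omega$, let $\Gamma\ge\gamma$ and consider its spectral subspace for the eigenvalues within $\Gamma$ of $\ii\nu$. The vectors of the form $M^{1/2}(v',0,x')$ have codimension at most $r$ in it. For a unit vector of this form, the first and third block rows give $A^Tx',Av'=O(\sqrt\gamma+\Gamma)$, and then
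\[
(H(A)-\omega)(-\ii v'/\sqrt\tau,\ x'/\sqrt\sigma)=O(\Gamma).
\]
By the min-max principle, the subspace has dimension at most $n_0+r$ provided $C\Gamma\le K\gamma$. For $K$ large, Lemma~\ref{l:delay} thus applies with $\Gamma=C(n_0+1)\gamma$. It gives an eigenvalue $\xi$ of $L$ with $|\xi-\ii\nu|\le\Gamma$. Since $T$ is similar to $(1+L)^{-1}$,
\[
(\spr T)^{-2}\le1+2\re\xi+|\xi|^2\le1+K\gamma.\qedhere
\]
\end{proof}

\subsection{Deleting coordinates}
A dark pair has a residual of size $\sqrt\gamma$, which can be much larger than the spacing of the singular values. We replace it by an exact eigenvector of a slightly smaller matrix. That matrix is chosen by the maximal volume principle, which is used for Lagrangian subspaces in \cite{MP}.

\begin{lemma}\label{l:port}
Let $H$ be real symmetric, $\Pi$ a set of indices, and $\eta=16(|\Pi|+1)^2\gamma\le1$. Suppose that $|\psi|=1$, $\omega\in\R$ and $(H-\omega)\psi=\varphi+e$, where $\varphi$ is supported on $\Pi$, $|\varphi|,|\psi_\Pi|\le\sqrt\gamma$ and $|e|\le\gamma$.

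Then for some $D\subset\Pi$, the matrix $H_D$ obtained by deleting the rows and columns in $D$ has an eigenvalue within $\eta$ of $\omega$. Every unit eigenvector $\phi$ for this eigenvalue, extended by zero on $D$, satisfies
\[
|\phi_l|\le\sqrt{2\eta}\quad(l\in\Pi\setminus D),\qquad |(H\phi)_l|\le\sqrt{2\eta}\quad(l\in D).
\]
\end{lemma}
\begin{proof}
Let $\xi=\omega+\ii\eta$. Choose $D$ maximizing $|\det(H_D-\xi)|$ and set $R=(H_D-\xi)^{-1}$. Let $a_l=e_l$ for $l\in\Pi\setminus D$. For $l\in D$, let $a_l$ be column $l$ of $H$ with the entries in $D$ removed.

Adding $l$ to $D$ multiplies the determinant by $a_l^TRa_l$. Removing $l$ from $D$ multiplies it by $H_{ll}-\xi-a_l^TRa_l$. These factors have modulus at most one. Their imaginary parts are $\eta|Ra_l|^2$ and $-\eta-\eta|Ra_l|^2$. Hence $|Ra_l|\le\eta^{-1/2}$ for every $l\in\Pi$.

Let $\psi'$ be $\psi$ with the entries in $D$ removed, so that $|\psi'|^2\ge15/16$. Up to an error of norm $\gamma$, the vector $(H_D-\omega)\psi'$ is a combination of the $a_l$ with coefficients of modulus at most $\sqrt\gamma$. Therefore
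\[
|R(H_D-\omega)\psi'|\le|\Pi|\sqrt{\gamma/\eta}+\gamma/\eta\le5/16 .
\]
If no eigenvalue lay within $\eta$ of $\omega$, the left side would be at least $|\psi'|/\sqrt2>5/16$. Finally, a unit eigenvector for such an eigenvalue has $|\langle\phi,a_l\rangle|\le\sqrt2\,\eta|Ra_l|\le\sqrt{2\eta}$.
\end{proof}

\section{The active matrix}\label{a:law}
\subsection{Conditional law}
Let $p=|I|$ and $q=|S|$. Since $J$ is invertible, $A$ is injective and $\ker A^T\cap\ker B^T=\{0\}$. So $P_0$ embeds $\ker A^T$ into $\U_0\cap(A\hat w)^\perp$, and
\begin{equation}\label{pq}
0\le p-q\le\ell-1 .
\end{equation}
On the event that there is a nondegenerate saddle point with $w_S\ne0$ and $a'\ne0$, we condition on
\begin{center}
the pattern, the entries of $X$ outside $A$, the pair $(w_S,z_I)$, and $P_\U A$.
\end{center}
By \eqref{kkt}, the first three items determine $\U_0$ and $\U$. Together, the four items decide whether (R1)--(R3) and $\|P_\U A\|\le1/\kappa$ hold. We assume that they do, and write $\PP_*$ for the conditional law. All estimates below are uniform in the conditioning. Note that (R3) and $z_I\ne0$ imply $a'\ne0$, so no regular saddle point has been excluded.

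What remains random is $P_{\U^\perp}A$, which vanishes on $\hat w$. We identify it with a matrix
\[
G:\hat w^\perp\to\U^\perp\quad\text{of size }n\times n',\qquad n=p-\ell-j,\quad n'=q-1,\quad j=\dim\U-\ell .
\]
Here $cm\le n\le m$ and $0\le n'-n\le C$. Let $\QQ$ be the law with density proportional to $\det(GG^T)e^{-m\|G\|_F^2/2}$. It is invariant under rotations on both sides. For a set $D$ of columns, let $\QQ_D$ be obtained from $\QQ$ by replacing these columns by independent ones with independent $N(0,1/m)$ entries.

\begin{lemma}\label{l:law}
Under $\PP_*$ and under $\QQ$, the singular values of $G$ are distributed as those of an $n\times(n'+2)$ matrix with independent $N(0,1/m)$ entries. Moreover, in any orthonormal bases fixed by the conditioning, for $|D|\le\ell$ and every event $\mathcal E$,
\begin{equation}\label{compare}
\PP_*(\mathcal E)\le C\,\QQ_D(\mathcal E)^{1/4}.
\end{equation}
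\end{lemma}
\begin{proof}
\emph{Change of variables.} This is a computation of Kac--Rice type. Fix the pattern and the entries outside $A$. When $J$ is invertible, let $\xi(A)=(w_S,z_I)$ be the solution of \eqref{kkt}. Whether it gives a saddle point with the prescribed pattern is decided by strict inequalities that involve $A$ only through $\xi(A)$.

The map $\xi$ takes values in the hypersurface $\langle z_I,a-BB^Tz_I\rangle=\langle a',w_S\rangle$, which is smooth because $a'\ne0$. Its differential is $-J^{-1}\Lambda$, where $\Lambda(\dot A)=(\dot A^Tz_I,\dot Aw_S)$. The map $\Lambda$ depends only on $\xi$, and its range is the hyperplane orthogonal to $\vartheta=(w_S,-z_I)$. On this hyperplane $J^{-1}$ multiplies volumes by $|\det J|^{-1}|J\vartheta|/|\vartheta|$. Now $J\vartheta=(-a',a-2BB^Tz_I)$ also depends only on $\xi$.

By the coarea formula, the law of $A$ given $\xi$ is therefore the Gaussian law on the affine space \eqref{kkt}, weighted by $|\det J|$. Once $P_\U A$ is also given, the only remaining constraint is $P_{\U^\perp}A\hat w=0$, and $P_{\U^\perp}\bar X_{I,S}=0$. So $G$ has density proportional to $|\det J|\,e^{-m\|G\|_F^2/2}$.

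\emph{Factorization.} Let $V$ be an orthonormal basis of $\ker G\subset\hat w^\perp$. Since $\ran B\subset\U$, block elimination gives
\[
|\det J|=\det(GG^T)\,\Phi(V),\qquad
\Phi(V)=\det\begin{pmatrix}0&-Z^T\\Z&BB^T|_\U\end{pmatrix}\ge0,\qquad Z=P_\U A\,(\hat w,V).
\]
Thus $d\PP_*/d\QQ=\Phi/\EE_\QQ\Phi$. Under $\QQ$ the kernel is uniformly distributed and independent of the singular values, so these have the same law under $\PP_*$. Multiplying the Wishart density by the determinant adds two degrees of freedom. This proves the first assertion.

\emph{Comparison.} By Gaussian hypercontractivity \cite[Chapter 5]{Ja}, a polynomial of bounded degree in any number of Gaussian variables satisfies $\|\cdot\|_{L^2}\le C\|\cdot\|_{L^1}$. The function $\Phi$ is a polynomial of bounded degree in the entries of $V$, and $\Phi(VO)=\det(O)^2\Phi(V)$ for every square matrix $O$. A Gaussian matrix of the size of $V$ factors as $VO$, with $V$ a uniform orthonormal frame and $O$ independent of $V$. As $\EE\det(O)^4\ge(\EE\det(O)^2)^2$, we deduce that $\EE_\QQ\Phi^2\le C(\EE_\QQ\Phi)^2$. The Cauchy--Schwarz inequality gives $\PP_*(\mathcal E)\le C\QQ(\mathcal E)^{1/2}$.

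Given the columns outside $D$, the density of $\QQ$ with respect to $\QQ_D$ is proportional to $\det(GG^T)$. By the Cauchy--Binet formula this has degree at most $2|D|$ in the columns of $D$. The same argument gives $\QQ(\mathcal E)\le C\QQ_D(\mathcal E)^{1/2}$.
\end{proof}

\subsection{Removing the direction of the solution}
Put $\U_1=\U\ominus\U_0$, $\V=A^T\U$ and $\V_1=A^T\U_1$. By (R3), $A^T:\U\to\V$ has an inverse of norm at most $1/\kappa$. Also $\V_1\perp\hat w$, because $A\hat w\in\U_0$. Write $P_\V\hat w=\theta b_0$ with $|b_0|=1$ and $\theta\ge0$. Since $A^TA\hat w\in\V$, we have $|A\hat w|^2\le\theta|A\hat w|/\kappa$, so $\theta\ge\kappa^2$. Define
\[
\mathcal P=\V\ominus(\V_1\oplus\R b_0),\qquad A_1=P_{\U_0^\perp}A|_{b_0^\perp}.
\]
The space $\mathcal P$ has dimension $\ell-1$ and is orthogonal to $\hat w$.

Write $\hat w=\theta b_0+\sqrt{1-\theta^2}\,b_1$ with a unit vector $b_1\perp\V$, and put $b_2=\theta b_1-\sqrt{1-\theta^2}\,b_0$. With $\mathcal W=\mathcal P\oplus(\V^\perp\ominus\R b_1)$, we have the orthogonal decompositions
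\[
\hat w^\perp=\V_1\oplus\R b_2\oplus\mathcal W,\qquad b_0^\perp=\V_1\oplus\R b_1\oplus\mathcal W,\qquad\U_0^\perp=\U_1\oplus\U^\perp .
\]
They are fixed by the conditioning. Since $b_1=\theta b_2+\sqrt{1-\theta^2}\,\hat w$, they give
\begin{equation}\label{blocks}
G=(G_1,\ g,\ G_2),\qquad A_1=\begin{pmatrix}R&0&0\\G_1&\theta g&G_2\end{pmatrix},
\end{equation}
where $R$ is a fixed $j\times j$ matrix with singular values in $[\kappa,1/\kappa]$.

Let $\Pi$ index the $\ell-1$ columns of $G_2$ that correspond to $\mathcal P$. For $D\subset\Pi$, let $A_D$ be $A_1$ without the columns in $D$. For a vector $(v,x)$ in the space of $H(A_D)$, define $\beta(v,x)$ by
\[
\beta_l=v_l\quad(l\in\Pi\setminus D),\qquad\beta_l=(A_1^Tx)_l\quad(l\in D).
\]

\begin{lemma}\label{l:red}
Assume $\|A\|\le1/\kappa$.
\begin{itemize}
\item[(i)] If there is a $\gamma$-dark pair, then some $H(A_D)$ has an eigenvalue of modulus at most $C\sqrt\gamma$ all of whose unit eigenvectors satisfy $|\beta|\le C\sqrt\gamma$.
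\item[(ii)] If $A_\Pi$ has a singular triple $(s,v,x)$ with $s\le\sqrt\gamma$ and $|\beta(v,x)|\le\sqrt\gamma$, then there is a $C\gamma$-dark pair of frequency $s$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $Av=O(\sqrt\gamma)$, so $P_\V v=O(\sqrt\gamma)$ by (R3). Set
\[
v_1=v-\theta^{-1}(b_0^Tv)\hat w\in b_0^\perp,\qquad x_1=x-P_0x+x_c\in\U_0^\perp,
\]
where $x_c\in\U_1$ solves $A^Tx_c=P_{\V_1}A^TP_0x$. Both $v_1-v$ and $x_1-x$ are $O(\sqrt\gamma)$. Using $A\hat w\in\U_0$ and $|\omega|\le\sqrt\gamma$, we obtain
\[
A_1v_1=\omega x_1+O(\gamma),\qquad A_1^Tx_1=\omega v_1-P_{\mathcal P}A^TP_0x+O(\gamma),\qquad P_{\mathcal P}v_1=O(\sqrt\gamma).
\]
Lemma~\ref{l:port} applied to $H(A_1)$ gives the claim.

(ii) Regard $v$ and $x$ as vectors of $\R^S$ and $\R^I$. Then $A^Tx=sv+\beta+tb_0$, with $\beta\in\mathcal P$ and $t\in\R$. As $\langle A^Tx,\hat w\rangle=0$, we have $t=O(s)$. Choose $x_c\in\U$ with $A^Tx_c=\beta+tb_0$, so that $x_c=O(\sqrt\gamma)$. Then
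\[
A^T(x-x_c)=sv,\qquad Av=s(x-x_c)+P_0Av+O(\gamma),\qquad P_0(x-x_c)=O(\sqrt\gamma).
\]
The first block row of \eqref{blocks} gives $P_\V v=P_{\V_1}v=O(s)$. Hence $P_0Av=P_0AP_\V v=O(\sqrt\gamma)$, and $(v,x-x_c)$ is as required.
\end{proof}

\subsection{Small singular values}
In suitable orthonormal bases, $G$ and $A_D$ are obtained from $A$ by deleting boundedly many rows and columns. By interlacing there is an integer $i_0\le C$ such that
\begin{equation}\label{interlace}
s_{i-i_0}(G)\le s_i(A),\,s_i(A_D)\le s_{i+i_0}(G)
\end{equation}
whenever the indices are in range.

\begin{lemma}\label{l:sing}
For $C\le i\le cm$, with $\PP_*$-probability at least $1-Ce^{-ci^2}$, the numbers $s_i(A)$ and $s_i(A_D)$ lie in $[ci/m,Ci/m]$. For $1\le i<n$ and $\eta>0$,
\[
\PP_*\big(s_{i+1}(G)-s_i(G)\le\eta\big)\le C\sqrt{m\eta}.
\]
\end{lemma}
\begin{proof}
Szarek \cite[Theorem 1.2]{Sz} proved that an $n\times n$ matrix with independent $N(0,1/n)$ entries satisfies $ci/n\le s_i\le Ci/n$ with probability at least $1-Ce^{-ci^2}$, for $2\le i\le n/2$. The first claim follows from Lemma~\ref{l:law} and interlacing.

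For the second we use the minor argument of \cite{NTV}. By Lemma~\ref{l:law} we may replace $G$ by an $n\times(n'+2)$ Gaussian matrix. Let $(s,v,x)$ be its $i$th singular triple, and let $(s',v',x')$ be that of the matrix without its last row $\xi$. Extend $x'$ by zero. The singular vector equations give
\[
\langle\xi,v'\rangle x_n=s\langle v,v'\rangle-s'\langle x,x'\rangle,\qquad 0=s\langle x,x'\rangle-s'\langle v,v'\rangle .
\]
Adding them and using interlacing, $s_{i+1}-s_i\ge|s-s'|\ge|\langle\xi,v'\rangle||x_n|/2$. Here $\langle\xi,v'\rangle$ is $N(0,1/m)$ and $|x_n|$ is the modulus of a coordinate of a uniform unit vector. Each factor is at most $\sqrt{2\eta}$ with probability at most $C\sqrt{m\eta}$.
\end{proof}

We also need to know that the relevant singular vectors are not carried by the special coordinates in \eqref{blocks}. By \eqref{compare} applied to the column $g$, we have $|g|\ge c$ with $\PP_*$-probability $1-o(1)$. Let $v''$ be the part of $v$ on the undeleted columns of $G_2$, and let $x''=P_{\U^\perp}x$. If $|g|\ge c$ and $\|A_D\|\le1/\kappa$, then for a smaller $c$,
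\begin{equation}\label{deloc}
|A_Dv|\le c|v|\ \Longrightarrow\ |v''|\ge c|v|,\qquad |A_D^Tx|\le c|x|\ \Longrightarrow\ |x''|\ge c|x| .
\end{equation}
Indeed, by the triangular form of \eqref{blocks}, $A_D$ is bounded below on $\{v''=0\}$ and $A_D^T$ is bounded below on $\{x''=0\}$.

\section{Proof of Theorem~\ref{t:gen}}\label{a:proof}
It suffices to bound the $\PP_*$-probability that $\|A\|\le1/\kappa$ and the conclusion fails. Put
\[
\gamma=t\,m^{-1-1/\ell}.
\]
The parameter $t$ is fixed before $m\to\infty$, so $m\gamma\to0$. The constants $c,C$ do not depend on $t$.

\subsection{Upper bound}
We show that for small $t$ there is no $\gamma$-dark pair, outside an event of probability at most $\varepsilon/2$. Lemma~\ref{l:slow} then gives $N_{1/2}\le C/\gamma$ for all admissible steps.

\paragraph{The case $\ell\ge2$.} Fix $D\subset\Pi$. Let $\mathcal E$ be the event that $A_D$ has full rank, $\|A_D\|\le1/\kappa$, $|g|\ge c$, and at most $Cm\sqrt\gamma$ singular values of $A_D$ lie in the range given by Lemma~\ref{l:red}(i). Full rank holds almost surely by \eqref{blocks}. Since $m\sqrt\gamma\to\infty$, Lemma~\ref{l:sing} gives $\PP_*(\|A\|\le1/\kappa,\ \mathcal E^c)=o(1)$.

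Work under $\QQ_D$. This law and the event $\mathcal E$ are invariant under rotations of the undeleted columns of $G_2$. Take a matrix in $\mathcal E$, fix a singular value decomposition, and apply an independent uniform rotation to those columns. Consider a triple $(s,v,x)$ with $s\le C\sqrt\gamma$. By \eqref{deloc}, $v''$ is now uniform on a sphere of radius at least $c$ and dimension at least $cm$. Independently of $v''$, the $\beta_l$ with $l\in D$ are independent centered normal variables of variance at least $c/m$. So $\beta\in\R^{\ell-1}$ has a density bounded by $Cm^{(\ell-1)/2}$. The probability that one of these triples has $|\beta|\le C\sqrt\gamma$ is thus at most
\[
Cm\sqrt\gamma\,(m\gamma)^{(\ell-1)/2}=Ct^{\ell/2}.
\]

It remains to consider the eigenvalue zero of $H(A_D)$. The matrix $A_D$ has size $(p-\ell)\times(q-1-|D|)$. By \eqref{pq}, it can have a right kernel only if $D\ne\Pi$, and a left kernel only if $D\ne\emptyset$. In either case, for a fixed unit kernel vector, the argument above shows that some coordinate of $\beta$ has density at most $C\sqrt m$. So $|\beta|\le C\sqrt\gamma$ has probability at most $C\sqrt{m\gamma}=o(1)$.

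We apply \eqref{compare}, sum over the $2^{\ell-1}$ sets $D$, and use Lemma~\ref{l:red}(i). The probability that $\|A\|\le1/\kappa$ and a $\gamma$-dark pair exists is at most $Ct^{\ell/8}+o(1)$.

\paragraph{The case $\ell=1$.} Now $\Pi=\emptyset$, $A_1$ is square and $n'=n+j$. A dark pair implies $s_1(A_1)\le C\sqrt t/m$. By \eqref{blocks}, there is then a unit vector $v$ with
\[
|Gv|\le C\sqrt t/m,\qquad E^Tv=0,
\]
where $E$ consists of the first $j$ coordinate vectors. Write $v=V\xi+G^+Gv$, where $V$ is an orthonormal basis of $\ker G$ and $G^+$ is the pseudoinverse.

By Lemma~\ref{l:law} and the formula for the mean of an inverse Wishart matrix, $\EE_\QQ\|G^+\|_F^2=mn/(j+1)$. Rotation invariance gives $\EE_\QQ\|E^TG^+\|_F^2\le Cm$. Also, with $V$ chosen uniformly, $\sqrt{n'}E^TV$ converges in law to a standard Gaussian $j\times j$ matrix. Hence
\[
\|G^+\|\le t^{-1/8}m,\qquad\|E^TG^+\|\le t^{-1/8}\sqrt m,\qquad s_1(E^TV)\ge t^{1/8}/\sqrt m,
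\]
outside an event whose probability tends to zero as $m\to\infty$ and then $t\to0$. By \eqref{compare} the same holds under $\PP_*$.

The first bound gives $|G^+Gv|\le Ct^{3/8}$, so $|\xi|\ge1/2$ for small $t$. This is impossible if $j=0$. If $j\ge1$, the identity $E^TV\xi=-E^TG^+Gv$ gives $t^{1/8}\le Ct^{3/8}$, which is false for small $t$.

\subsection{Lower bound}
Now take $t$ large and $D=\Pi$. Write $(s_i,v_i,x_i)$ for the singular triples of $A_\Pi$. Let $L=\lfloor cm\sqrt\gamma\rfloor$. By Lemma~\ref{l:sing}, $s_{2L}\le\sqrt\gamma$ with probability at least $1-Ce^{-ct}$.

Put $\eta=m^{-1-1/(2\ell)}$, so that $\gamma/\eta\to0$ and $m\eta\to0$. Call $i\in(L,2L]$ \emph{isolated} if
\[
s_{i+2i_0+1}-s_i>\eta\qquad\text{and}\qquad s_i-s_{i-2i_0-1}>\eta .
\]
By \eqref{interlace}, this holds as soon as the two gaps $s_{i+i_0+1}(G)-s_{i+i_0}(G)$ and $s_{i-i_0}(G)-s_{i-i_0-1}(G)$ exceed $\eta$. By Lemma~\ref{l:sing} and Markov's inequality, at least $L/2$ indices are isolated with probability $1-o(1)$. The operator $H(A_\Pi)$ is a compression of $H(A)$ to a subspace of bounded codimension. So if $i$ is isolated, $H(A)$ has at most $C$ eigenvalues within $\eta$ of $s_i$.

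We claim that with high probability some isolated index has $|\beta(v_i,x_i)|\le\sqrt\gamma$. For $\ell=1$ there is nothing to prove. For $\ell\ge2$, work under $\QQ_\Pi$ and condition on a matrix $A_\Pi$ with the properties just listed, with $|g|\ge c$ and with $\|A_\Pi\|\le1/\kappa$.

For each $l\in\Pi$, the vector of the $\beta_l(v_i,x_i)$, with $i$ isolated, has law $N(0,\Sigma/m)$, where $\Sigma$ is the Gram matrix of the $x_i''$. These $\ell-1$ vectors are independent. The matrix $1-\Sigma$ is positive semidefinite of rank at most $j$. Moreover $\Sigma\succeq c$, by \eqref{deloc} applied to the span of the $x_i$. The joint density is therefore at most $C$ times that of independent $N(0,1/m)$ variables. So the probability that all isolated indices have $|\beta|>\sqrt\gamma$ is at most
\[
C\big(1-c(m\gamma)^{(\ell-1)/2}\big)^{L/2}\le Ce^{-ct^{\ell/2}} .
\]
By \eqref{compare}, a bound of the same form holds under $\PP_*$.

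For $t$ large, the exceptional events have total probability at most $\varepsilon/2$. Outside them, Lemma~\ref{l:red}(ii) gives a $C\gamma$-dark pair at an isolated frequency. Since $\gamma/\eta\to0$, Lemma~\ref{l:eig} yields $\spr T\ge1-C\gamma$. Hence $N_\infty\ge c/\gamma$ for all admissible steps.

\subsection{Prescribed starting points}
Let the steps and the starting point be deterministic. We show that the error almost surely has a component along a slowest mode.

\paragraph{The characteristic polynomial.} The entries of $T$ are polynomials in $A$. Let $\chi(A,\zeta)=\det(\zeta-T)$ and $\mathcal Z=\{1,\frac12,\frac1{1+\tau'}\}$. For $\zeta\notin\mathcal Z$, a Schur complement in \eqref{lin} shows that $\chi(\cdot,\zeta)$ is a nonzero multiple of
\[
\det\Big(\sigma\tau AA^T+\frac{(\zeta-1)^2}{2\zeta-1}+\frac{\sigma\tau'(\zeta-1)}{(1+\tau')\zeta-1}BB^T\Big).
\]
This does not vanish identically in $A$: take $AA^T$ to be a generic multiple of $BB^T$. For all but finitely many $\zeta$, a complex linear change of variables turns it into a multiple of $\det(1-A^TA)$.

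The latter polynomial is irreducible over $\mathbb C$ for $p\ge q\ge3$. Indeed, each irreducible factor is invariant under $SO(p)\times SO(q)$, since this group is connected and has no nontrivial character. By the singular value decomposition, the factor restricts on diagonal matrices to a nonconstant divisor of $\prod_i(1-s_i)(1+s_i)$. Even permutations and pairs of sign changes act transitively on these linear factors. So the restriction is the whole product, and there is only one factor.

Consequently $\chi=\chi_1(\zeta)\chi_0(A,\zeta)$, with $\chi_0$ irreducible and the roots of $\chi_1$ in $\mathcal Z$. Invertibility of $J$ implies $\chi_1(1)\ne0$. By the lower bound already proved, the eigenvalues of largest modulus are roots of $\chi_0$ when $m$ is large.

\paragraph{The error.} Split the event under consideration into countably many pieces, according to the pattern, the identification time $N_0$, and the branches of the proximal maps used up to time $N_0+1$. Consider a piece of positive measure. On it, the iterates at times $N_0$ and $N_0+1$ are polynomials in $X$. So the error $\psi$ at time $N_0$ is a rational function of $X$, and $(T-1)\psi$ is a polynomial.

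Let $\chi_\psi$ be the minimal polynomial of the vector $\psi$ under $T$, over the field of rational functions of $X$. It divides $\chi$. Suppose that $\chi_0$ does not divide it. Then $\chi_1(T)\psi=0$. As $\chi_1(1)\ne0$, this expresses $\psi$ as a polynomial in $T$, with constant coefficients, applied to $(T-1)\psi$. Hence $\psi$ is a polynomial in $X$, and so is $z_I$. Setting $A=0$ in the identity $A^Tz_I=a'$ gives $a'\equiv0$, a contradiction.

So $\chi_0$ divides $\chi_\psi$. For almost every $X$, $\chi_\psi$ specializes to the minimal polynomial of $\psi(X)$, because the Krylov vectors that are independent over the field remain independent. Therefore $|T^N\psi|^{1/N}\to\spr T$, which gives $N(\delta)/\log(1/\delta)\to N_\infty$. This completes the proof of Theorem~\ref{t:gen}.\qed

\section{Regularity for the $\ell_1$ criterion}
We prove Proposition~\ref{p:reg}. Saddle points exist because the objective is finite and coercive. We use the standard fact \cite[Theorem II.13]{DS} that the singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$. In particular we may assume $\|X\|\le K=K(\alpha)$. Write $y^*=b+Fu$, so that $(Xw)_I=y^*_I$. Constants depend on $\alpha$ and $\lambda$ in (a), and on $\alpha$ alone in (b).

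\paragraph{(a) Nondegeneracy.} Given a saddle point with $w\ne0$, let $S$ be the support of $w$. Let $S^+\supset S$ be the set where $|(X^Tz)_j|=\lambda$, and let $I^+\supset I$ be the set where the residual vanishes. Fix these four sets, the signs $\epsilon$ of $(X^Tz)_{S^+}$, and the signs $z_{I^c}$. On the open set where $w_S$ has the signs $\epsilon_S$, consider the map
\[
(X,w_S,z_I)\longmapsto\big((b-FF^Tz-Xw)_{I^+},\ (X^Tz)_{S^+}-\lambda\epsilon\big).
\]
Suppose that at a zero of this map a vector $(\xi,\xi')$, extended by zeros, annihilates the range of the differential. Varying $X$ gives $\xi w^T=z\xi'^T$. Since $w,z\ne0$, we get $(\xi,\xi')=t(z,w)$. Varying $w$ in its own direction gives $t\lambda\|w\|_1=0$, so $t=0$.

Thus zero is a regular value. By Sard's theorem, for almost every $X$ it is also a regular value of the partial map in $(w_S,z_I)$. This forces $I^+=I$, $S^+=S$ and the invertibility of $J$. So, almost surely, every saddle point with $w\ne0$ is nondegenerate.

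\paragraph{Condition (R1).} At a fitting point, $\alpha^4m\le|b_I|^2\le|I|/\alpha^2$. Invertibility of $J$ gives $|S|\ge|I|-r$. Hence $|I|,|S|\ge c_1m$ for some $c_1(\alpha)>0$.

The next two steps use the following bound. If $\xi$ has at least $c_1m$ independent Gaussian coordinates, with arbitrary means and variances at least $\varsigma^2/m$, then
\begin{equation}\label{ball}
\PP(|\xi|\le\delta)\le(C\delta/\varsigma)^{c_1m}.
\end{equation}
It follows by multiplying the maximal density by the volume of the ball.

\paragraph{Condition (R2).} Apply \eqref{ball} to all sets $I$ with $|I|\ge c_1m$, and to a $\delta$-net of the unit vectors on each support of size at most $c_1m/2$. Outside an event of probability
\[
2^{m+d}(3/\delta)^{c_1m/2}(C\delta)^{c_1m},
\]
which is $o(1)$ for small $\delta$, we have $|X_{I,\cdot}v|\ge(K+1)\delta$ on the nets. Then $|X_{I,\cdot}v|\ge\delta|v|$ for all vectors $v$ with such a support.

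Split $w$ into its $\lfloor c_1m/2\rfloor$ largest entries and a remainder, which has norm at most $C\|w\|_1/\sqrt m$. This gives $|w|\le C(|Aw_S|+\|w\|_1/\sqrt m)$. Comparing $(w,u)$ with $(0,u)$ gives $\lambda\|w\|_1\le\sqrt m|y^*|$. As $|Aw_S|\ge\alpha|y^*|$, we conclude that $|A\hat w|\ge c$.

If $b\in\ran F$, then $A\hat w\in\ran B$ and $s_1(B)\ge\alpha^2$. So (R2) holds with $\ell=r$. Otherwise $\alpha\sqrt m\le|y^*|\le C\sqrt m$, $c\sqrt m\le|w|\le C\sqrt m$ and $|u|\le C\sqrt m$. The factorization
\[
(B,A\hat w)=(F_+)_{I,\cdot}\begin{pmatrix}1&u/|w|\\0&\sqrt m/|w|\end{pmatrix}
\]
then gives (R2) with $\ell=r+1$.

\paragraph{Condition (R3).} Let $y$ be the restriction to $I$ of a vector of $\ran F_++\ran\bar X$, and let $|y|^2+t^2=1$. With $\tilde y=(y,-tz_{I^c}/\sqrt m)\in\R^m$,
\[
A^T\big(y+tz_I/\sqrt m\big)=X_{\cdot,S}^T\,\tilde y+t\lambda\operatorname{sgn}(w_S)/\sqrt m .
\]
The right side depends on the saddle point only through its pattern, and it is $C$-Lipschitz in $(y,t)$. If $|\tilde y|\le\varsigma$ for a small constant $\varsigma$, then $|t|\ge1/2$ and its norm is at least $\lambda\sqrt{c_1}/2-K\varsigma\ge c$. If $|\tilde y|>\varsigma$, the bound \eqref{ball} applies.

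There are at most $3^{m+d}$ patterns, and $(y,t)$ ranges over a sphere of bounded dimension. A union bound over the patterns and a $\delta$-net shows that, for small $\delta$, the norm is always at least $\delta$ with probability $1-o(1)$. Since $|z_I|\le\sqrt m$, this proves (R3). Taking $y=0$ shows also that $z_I\ne0$.

\paragraph{(b)} Project $X^Tz$ on the orthogonal complement of the row space of $\bar X$. The Gaussian singular value bound and $d\ge(1+\alpha)m$ show that $|X^Tz|\ge c|z|$ for all $z$, with probability $1-o(1)$. At a saddle point $\|X^Tz\|_\infty\le\lambda$, so
\[
|z|\le C\lambda\sqrt m,\qquad|I^c|\le C\lambda^2m,\qquad|Fu|\le C\lambda\sqrt m .
\]
Every $y\in\ran F_+$ satisfies $\|y\|_\infty\le C|y|/\sqrt m$. For small $\lambda$ we thus have $|y_I|\ge|y|/2$ and $y^*\ne0$. Then $(Xw)_I=y_I^*\ne0$, so $w\ne0$ and the point is fitting.\qed

\end{document}
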